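# The Exact Minimax Risk of Flow Matching for Uniform Posterior Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a flow matching sampler, trained once on $N$ simulations, can recover the posterior at every possible observation. Zhai, Jeong and Ročková (2025) state uniform consistency in 2-Wasserstein distance, without a rate, under regularity assumptions on the true and the learned velocity. We modify the sampler, chiefly in how the data coordinate is perturbed during training, and strengthen their theorem in two ways. First, on compact domains, a ReLU network trained by least squares is uniformly consistent if and only if the posterior is continuous in the observation. Second, for Hölder posteriors we find the minimax uniform risk, including its leading constant, and show that the sampler attains it. The constant is of Korostelev type, with the Poincaré constant of the posterior in place of the noise variance. This holds whenever the parameter dimension exceeds the intrinsic data dimension by at most one, and more generally below an explicit threshold above which the rate becomes slower. We also obtain a uniform Hausdorff rate for credible sets.

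## 1 INTRODUCTION

An amortized posterior sampler is trained before the data are seen, so its guarantee should cover whichever observation arrives. Let $\Theta\subset\mathbb R^d$ be the parameter space and $\mathcal Y\subset\mathbb R^n$ the data space. A simulator produces independent pairs $(Y_i,\vartheta_i)$, $i\le N$, with data marginal $\pi_Y$ and posterior $\pi_y=\pi(\cdot\mid y)$. We measure the error of an estimated posterior by
$$
\mathcal E(\hat\pi,\pi)=\sup_{y\in\mathcal Y}W_2(\hat\pi_y,\pi_y).
$$

Zhai, Jeong and Ročková (2025), hereafter ZJR, train a block-triangular velocity field on $\mathcal Y\times\Theta$ by flow matching (Lipman et al., 2023). Their main result, Theorem 2, states that $\mathcal E\to0$ almost surely for a ReLU network. It assumes compact domains, a bounded and Sobolev-smooth true velocity, smooth flows, and Lipschitz control of the learned velocity. They leave the rate open.

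The related minimax theory that we know of concerns errors averaged over the observation, and identifies the risk up to constants or logarithms. Table 1 lists the closest results, and Appendix B discusses them further.

| | Observation | Estimator | Conclusion |
|---|---|---|---|
| Tang et al. (2024) | averaged | diffusion | minimax order up to logarithms |
| ZJR (2025) | uniform | flow matching | consistency |
| Park et al. (2026) | averaged | local estimators | minimax order |
| Huang et al. (2027) | averaged | flow matching | upper rates; minimax order in a mixture model |
| This paper | uniform | flow matching | minimax risk up to a factor $1+o(1)$ |

*Table 1: Wasserstein guarantees for conditional samplers. The model classes differ between rows.*

**Main Contributions**

1. **Consistency under a Necessary and Sufficient Condition.** Theorem 1 replaces the regularity assumptions of ZJR by weak continuity of $y\mapsto\pi_y$. No density is needed, and the Lipschitz constant of the network is unrestricted.

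2. **Exact Minimax Risk.** Theorem 2 gives a sequence $r_N\asymp(\log N/N)^{\beta/(2\beta+k)}$ such that the sampler has risk $(1+o(1))r_N$ and no estimator does better. Here $\beta\le1$ is the smoothness of the posterior in the observation, and $k$ is the intrinsic data dimension. The parameter space enters $r_N$ only through a Poincaré constant.

3. **A Rate for Credible Sets.** Corollary 5 bounds the Hausdorff error of the flow-based credible sets, uniformly in the observation.

## 2 METHODOLOGY

Throughout, $\Theta$ is compact and convex with nonempty interior, and $\mathcal Y$ is the compact support of $\pi_Y$. We keep the straight-line path and the least-squares objective for the parameter. For the data, we replace the straight-line path by a small perturbation whose size depends on time. Some change is necessary: with independent straight-line paths in both blocks, even the population minimizer can give the wrong posterior (Appendix C).

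### 2.1 Flow Matching with a Perturbed Data Coordinate

Fix $\beta\in(0,1]$ and let $K(u)=(1-\|u\|^\beta)_+$. Draw $y_0$ from the density proportional to $K$ on $\mathbb R^n$, and independently $\theta_0\sim N(0,I_d)$. A *schedule* consists of a terminal time $T<1$ and a bandwidth function $h(t)$, always truncated to $[1/N,1]$. The training loss is
$$
\hat{\mathcal L}(g)=\frac1N\sum_{i=1}^N\int_0^T\mathbb E_{y_0,\theta_0}\Big\|g_t\big(Y_i+h(t)y_0,\ (1-t)\theta_0+t\vartheta_i\big)-(\vartheta_i-\theta_0)\Big\|^2dt. \tag{1}
$$

Write $K_i(y,h)=K((y-Y_i)/h)$ and $S_j(y,h)=\sum_iK_i(y,h)^j$. Let $\varphi_\sigma$ be the $N(0,\sigma^2I_d)$ density, and set
$$
Q_t(y,\theta)=\sum_iK_i(y,h(t))\,\varphi_{1-t}(\theta-t\vartheta_i),\qquad
\bar D_t(y,\theta)=\frac{\sum_iK_i(y,h(t))\,\varphi_{1-t}(\theta-t\vartheta_i)\,\vartheta_i}{Q_t(y,\theta)}.
$$
At time $t$ the network input has density $Q_t/(Nh(t)^n\int K)$. The conditional mean of the label is $\bar g_t=(\bar D_t-\theta)/(1-t)$. Hence $\bar g$ minimizes (1), and $\hat{\mathcal L}(g)-\hat{\mathcal L}(\bar g)$ is the squared $L^2$ distance between $g$ and $\bar g$ under the input law.

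### 2.2 Training and Sampling

Put $\rho=N^{-(d+17)/\beta}$ and $\delta_N=N^{-16}\rho^{n+d}$. These exponents are not optimized. Our results apply to any measurably chosen ReLU multilayer perceptron $\hat g$, with input $(t,y,\theta)$, such that
$$
\hat{\mathcal L}(\hat g)\le\hat{\mathcal L}(\bar g)+\delta_N. \tag{2}
$$

**Lemma 1.** *For either schedule of Section 3 and all large $N$, there is a deterministic architecture of depth $O(\log N)$ and width polynomial in $N$ for which every $\delta_N/2$-approximate minimizer of (1) satisfies (2).*

To sample, we average the network over a ball of radius $\rho$ and project its prediction of the endpoint onto $\Theta$. With $(y',\theta')$ uniform on the ball of radius $\rho$ about $(y,\theta)$, define
$$
\hat D_t(y,\theta)=\Pi_\Theta\Big(\theta+(1-t)\,\mathbb E\,\hat g_t(y',\theta')\Big). \tag{3}
$$

> **Algorithm 1: Posterior Sampling with a Bandwidth Schedule**
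>
> 1. Train $\hat g$ on the loss (1) until (2) holds.
> 2. Given $y^*$, draw $\theta_0\sim N(0,I_d)$.
> 3. Solve $d\theta_t/dt=(\hat D_t(y^*,\theta_t)-\theta_t)/(1-t)$ on $[0,T]$.
> 4. Return $\hat G(y^*,\theta_0)=\theta_T$. Its law is $\hat\pi_{y^*}$.

**Remark 1.** The sampling velocity is block-triangular, with zero data component. Every ReLU network is Lipschitz with some finite constant, so $\hat G(y^*,\cdot)$ is a homeomorphism and can be inverted by integrating backward. That constant appears in none of our bounds.

## 3 THEORETICAL GUARANTEE

We describe time by the noise level $\sigma=\sigma(t)=(1-t)/t$, which decreases from $\infty$ to $0$. All proofs are in Appendix D.

### 3.1 Consistency of Posterior Sampler

**Schedule I.** Stop when $\sigma(T)=1/\log\log N$. Let $h(t)$ be constant, equal to twice the largest distance from a point of $\mathcal Y$ to its $\lceil\sqrt N\rceil$-th nearest neighbor among the $Y_i$.

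**Theorem 1 (Consistency of Posterior).** *Algorithm 1 with Schedule I satisfies $\mathcal E(\hat\pi,\pi)\to0$ almost surely if and only if $y\mapsto\pi_y$ is weakly continuous on $\mathcal Y$.*

The posteriors may be singular and need not fill $\Theta$, so $\Theta$ can be any cube containing the parameter space. In the setting of ZJR, $\pi_y$ is the image of a fixed source under a map continuous in $y$. Theorem 1 therefore covers every model in that setting.

### 3.2 Exact Minimax Risk

The Poincaré constant $\kappa(\mu)$ of a law $\mu$ is the least number such that $\operatorname{Var}_\mu\psi\le\kappa(\mu)\int\|\nabla\psi\|^2d\mu$ for all smooth $\psi$.

**Assumption 1 (Data Dimension).** There are $k,c_Y,C_Y>0$ such that $c_Yh^k\le\pi_Y(\mathbb B(y,h))\le C_Yh^k$ for all $y\in\mathcal Y$ and $h\le1$.

Fix $\alpha\in(0,1]$ and $A,B,L>0$. Let $\mathcal F$ be a nonempty set of positive probability densities on $\Theta$ whose logarithms are $\alpha$-Hölder with constant $A$. We require $\mathcal F$ to be open, among probability densities, in the $C^\alpha(\Theta)$ norm. It may be a whole Hölder ball or a small neighborhood of one density. Put
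$$
\kappa=\sup_{\mu\in\mathcal F}\kappa(\mu).
$$
This is finite, because the densities in $\mathcal F$ are uniformly bounded above and below on a convex body.

**Assumption 2 (Hölder Posterior).** For all $y,y'\in\mathcal Y$, we have $\pi_y\in\mathcal F$ and
$$
\|\log\pi_y-\log\pi_{y'}\|_\infty\le B\|y-y'\|^\beta,\qquad W_2(\pi_y,\pi_{y'})\le L\|y-y'\|^\beta.
$$

**Assumption 3 (Parameter Dimension).** $\gamma:=d\beta/(2\beta+k)<1$, that is, $d<2+k/\beta$.

Assumption 2 holds, for suitable constants, whenever the log-prior and the log-likelihood have the corresponding Hölder regularity. It does not require log-concavity. Assumption 3 holds whenever $d\le k+1$.

Fix $\pi_Y$, and let $\mathcal P$ be the class of posteriors satisfying Assumption 2. Set $V(y,h)=\int K((y-y')/h)^2\pi_Y(dy')$. Define $h_N$ and $r_N$ by
$$
h_N^{-k}\int\exp\Big\{-\frac{NL^2h_N^{2\beta}\,V(y,h_N)}{2\kappa}\Big\}\pi_Y(dy)=1,\qquad r_N=Lh_N^\beta. \tag{4}
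$$
The left side is continuous and strictly decreasing in $h_N$, from $\infty$ to $0$, so the root is unique. Since $\pi_Y$ is usually intractable, the sampler uses an empirical version of (4).

**Schedule II.** Let $\hat h$ be the root of
$$
\sum_{i=1}^N\frac1{S_2(Y_i,h)}\exp\Big\{-\frac{L^2h^{2\beta}S_2(Y_i,h)}{2\kappa}\Big\}=1. \tag{5}
$$
Almost surely the left side decreases continuously and strictly from $N$ to $0$. Choose a deterministic switching level $s=s_N\in[1/\log\log N,1]$. Stop when $\sigma(T)=\sigma_N:=N^{-\beta/(2\beta+k)}$, and take
$$
h(t)=\hat h\quad\text{if }\sigma\ge s,\qquad h(t)=\hat h\,\sigma^{-\gamma/\beta}\quad\text{if }\sigma<s.
$$

**Theorem 2 (Exact Minimax Risk).** *Under Assumptions 1–3, $r_N\asymp(\log N/N)^{\beta/(2\beta+k)}$, and the following hold.*

*(i) Algorithm 1 with Schedule II satisfies*
$$
\sup_{\pi\in\mathcal P}\mathbb E\,\mathcal E(\hat\pi,\pi)\le\big(1+Cs^{\min(\alpha,1-\gamma)}+o(1)\big)\,r_N.
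$$
*Moreover, $\mathcal E(\hat\pi,\pi)=O(r_N)$ almost surely for every $\pi\in\mathcal P$.*

*(ii) There is $B_0=B_0(\Theta,A,\alpha)$ such that, if $B\ge B_0L$, then*
$$
\inf_{\tilde\pi}\sup_{\pi\in\mathcal P}\mathbb E\,\mathcal E(\tilde\pi,\pi)\ge(1-o(1))\,r_N.
$$
*The infimum is over all estimators based on the $N$ pairs, including those that know $\pi_Y$.*

*Thus, for $B\ge B_0L$, the minimax risk is $(1+o(1))r_N$, and Algorithm 1 attains it whenever $s\to0$.*

The condition $B\ge B_0L$ makes the Wasserstein inequality in Assumption 2 the binding one. The value of $B$ affects neither $r_N$ nor the algorithm.

The two phases of the schedule have different jobs. The first determines the coarse shape of the posterior and produces the leading error. The second supplies fine detail. Fine detail needs more simulations but costs little in Wasserstein distance, so the data bandwidth *increases* as the parameter noise decreases.

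On a smooth data domain, the constant has a closed form.

**Corollary 3 (Explicit Constant).** *Let $\mathcal Y$ be the closure of a bounded $C^2$ domain, and let $\pi_Y$ have a continuous positive density $p_Y$ on $\mathcal Y$. Let $v_n$ be the volume of the unit ball of $\mathbb R^n$. Then*
$$
r_N\sim L^{\frac n{2\beta+n}}\left(\frac{(n+\beta)\,\kappa\,\Gamma}{v_n\,\beta^2}\cdot\frac{\log N}N\right)^{\frac\beta{2\beta+n}},\qquad
\Gamma=\max\Big\{\frac n{\min_{\mathcal Y}p_Y},\ \frac{2(n-1)}{\min_{\partial\mathcal Y}p_Y}\Big\}.
$$

For $n=1$ this is the sup-norm regression constant of Korostelev (1993) and Bertin (2004), with $\kappa$ in place of the noise variance. The next result shows that the threshold in Assumption 3 cannot be raised.

**Proposition 4 (Dimension Threshold).** *Under Assumption 1, the minimax risk over $\mathcal P$ is at least $cN^{-(\alpha+1)/(2\alpha+d+k\alpha/\beta)}$. If $d>2+k/\beta$, this exceeds $r_N$ by a power of $N$.*

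This exponent appears in Tang et al. (2024). We include the short argument for our class.

### 3.3 Inference Theory

Let $G(y,\cdot)$ be the time-one map of the population straight-line flow from $N(0,I_d)$ to $\pi_y$. Its existence is part of the proof below. Let $\mathbb B_\tau$ be the centered ball of standard Gaussian probability $\tau$. Following the construction of ZJR, define
$$
\hat C_\tau(y)=\hat G(y,\mathbb B_\tau),\qquad C_\tau(y)=G(y,\mathbb B_\tau).
$$
The sets $\hat C_\tau(y)$ are nested and have $\hat\pi_y$-probability exactly $\tau$.

**Corollary 5 (Rate for Credible Sets).** *In the setting of Theorem 2(i), for every $\pi\in\mathcal P$ and $\tau\in(0,1)$, almost surely*
$$
\sup_{y\in\mathcal Y}d_H\big(\hat C_\tau(y),C_\tau(y)\big)=O(s^{-d/2}r_N).
$$

A small fixed $s$ therefore gives Hausdorff error $O(r_N)$ together with a risk constant arbitrarily close to the optimal one. We impose no monotonicity, and we do not claim that $C_\tau(y)$ is a Monge–Kantorovich depth region.

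## 4 CONCLUDING REMARKS

With a suitable perturbation of the data coordinate, least-squares flow matching is uniformly consistent for every continuous posterior on compact domains. On the Hölder classes above, no method has smaller worst-case risk to first order.

These guarantees are statistical. The loss is integrated over the auxiliary noise, the ODE is solved exactly, and the cost of reaching (2) is not analyzed. Schedule II uses $\beta$, $k$ and $L^2/\kappa$. We have not treated adaptation to these quantities, the exact constant for $\beta>1$, or the critical case $d=2+k/\beta$.

# Supplementary Materials

## A MATHEMATICAL NOTATION

We write $\mathbb B(x,r)$ for a closed Euclidean ball, $\Pi_\Theta$ for the projection onto $\Theta$, and $d_H$ for the Hausdorff distance. Laws are identified with their densities when these exist.

Constants $c,C>0$ may change from line to line. They depend on the fixed model parameters, but not on $N$, $s$, $y$ or $\pi\in\mathcal P$. In the proof of Theorem 2, all $o(\cdot)$ terms are uniform in $y$ and $\pi$. We always take $N$ large.

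A *grid argument* means the following. Suppose a random function of a parameter of fixed dimension is $\beta$-Hölder with constant $N^C$, on a set of diameter at most $N^C$. It is determined up to $N^{-2}$ by its values at $N^{C'}$ points of that set. A pointwise bound with failure probability $N^{-C'-4}$ then holds uniformly, up to $N^{-2}$, with failure probability $N^{-4}$.

For a law $p$ and a signed measure $\nu$ of total mass zero, put
$$
\|\nu\|_{-1,p}=\sup\Big\{\int\psi\,d\nu:\ \psi\in C_c^\infty(\mathbb R^d),\ \int\|\nabla\psi\|^2dp\le1\Big\}.
$$

## B RELATED WORKS

**Conditional distribution estimation.** Dombry et al. (2023) prove universal consistency in averaged Wasserstein loss. Tang et al. (2024) obtain nearly minimax averaged rates for conditional diffusions. Park et al. (2026) find the averaged minimax order for arbitrary covariate laws. They assume Hölder continuity in the covariate only in Wasserstein distance, and their rates depend on $d$. Huang et al. (2027) analyze conditional flow matching with ReLU networks, and attain the minimax order for mixtures of two known Gaussians. The local averaging step in Theorem 1 is classical; compare Devroye (1978).

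**Exact constants.** The kernel $K$, the balance between bias and maximal noise, and the lower bound by many separated bumps come from scalar sup-norm estimation (Korostelev, 1993; Donoho, 1994; Korostelev and Nussbaum, 1999; Bertin, 2004). That the linearization of $W_2$ leads to the Poincaré inequality is known from Otto and Villani (2000). Our contribution is to identify the exact constant for a measure-valued target, and to show that a trained flow attains it despite the fine-scale error in $d$ dimensions.

**Flow matching.** Holding the observation fixed during sampling is standard (Wildberger et al., 2023). Noise on the conditioning variable is used by Ho et al. (2022), and its exact empirical flow is studied in arXiv:2612.47173. Kunkel and Trabs (2025) analyze large networks through the closed-form empirical velocity, as we do. Time-dependent resolution is used by Oko et al. (2023) and Tang et al. (2024). Lemma 4(b) is a simple instance of the covariance estimates developed by Kunkel (2025) and Stéphanovitch (2026).

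## C TECHNICAL REMARKS

A block-triangular network can drive the joint flow matching error to zero only if the marginal velocity is itself block-triangular. Zhai et al. (2026, Appendix C.2.2) point out the distinction between the restricted and unrestricted regression targets. The following example shows its effect on the posterior.

Let $(Y,\vartheta)$ be standard bivariate normal with correlation $a$, where $0<|a|<1$. Interpolate both coordinates linearly from an independent standard normal source. The covariance at time $t$ is
$$
\Sigma_t=v_t\begin{pmatrix}1&a_t\\a_t&1\end{pmatrix},\qquad v_t=t^2+(1-t)^2,\quad a_t=at^2/v_t.
$$
The marginal velocity is linear, with matrix $\frac12\dot\Sigma_t\Sigma_t^{-1}$. The triangular constraint leaves its parameter component unchanged. In that component, the coefficient of $\theta$ is
$$
\frac{\dot v_t}{2v_t}-\frac{a_t\dot a_t}{2(1-a_t^2)},
$$
which integrates over $[0,1]$ to $\frac14\log(1-a^2)$. For any data path determined by $y^*$, the sampler therefore has variance $\sqrt{1-a^2}$. The posterior variance is $1-a^2$.

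## D PROOF OF THEORY IN SECTIONS 2 AND 3

### D.1 Preliminaries on the Flows

A *denoiser* is a $\Theta$-valued field $D_t(\theta)$, Lipschitz in $\theta$. Its flow solves $\dot\theta_t=(D_t(\theta_t)-\theta_t)/(1-t)$. Since $\frac d{dt}\frac{\theta_t}{1-t}=\frac{D_t(\theta_t)}{(1-t)^2}$, convexity gives $\theta_t\in t\Theta+(1-t)\theta_0$. In the coordinates $x_\sigma=\theta_t/t$,
$$
\frac{dx_\sigma}{d\sigma}=\frac{x_\sigma-D}{\sigma},\qquad x_\sigma\in\Theta+\sigma\theta_0. \tag{6}
$$
We use the same letter for a denoiser in both coordinate systems.

For a law $\nu$ on $\Theta$, let $D^\nu_t(\theta)=\mathbb E[\vartheta\mid(1-t)\theta_0+t\vartheta=\theta]$, where $\vartheta\sim\nu$. Its Jacobian is $t(1-t)^{-2}$ times the conditional covariance, so its velocity is $C(1-t)^{-3}$-Lipschitz. By the flow matching identity (Lipman et al., 2023), its flow has the marginals of the interpolation, that is, $x_\sigma\sim\nu*\varphi_\sigma$.

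From now on $D=D^{\pi_y}$. Put $w_i=K_i/S_1$ and $\hat\mu_y=\sum_iw_i\delta_{\vartheta_i}$. As long as the bandwidth is constant, $\bar D=D^{\hat\mu_y}$.

Let $R=5\sqrt{\log N}$, so that $\mathbb P(\|\theta_0\|>R)\le N^{-12}$. By (6), two flows with the same $\theta_0$ stay within $\operatorname{diam}\Theta$ of each other. Draws with $\|\theta_0\|>R$ therefore add at most $CN^{-6}$ to their $L^2$ distance. All other trajectories lie in $\mathcal T_t=t\Theta+(1-t)\mathbb B(0,R)$.

**Lemma 2.** *Suppose that $Q_t\ge N^{-13}$ on $\mathcal Y\times\mathcal T_t$ for all $t\le T$. Then*
$$
\int_0^T\sup_{\mathcal Y\times\mathcal T_t}\|\hat D_t-\bar D_t\|\,dt\le C/N.
$$
*For $\|\theta_0\|\le R$ and $\sigma(t)\ge1/\log\log N$, the states $\theta_t$ of the flows of $\hat D$ and $\bar D$ differ by at most $N^{-1+o(1)}$. At these times, the lower bound on $Q_t$ holds whenever $\inf_{\mathcal Y}S_1\ge1$.*

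*Proof.* Both schedules have $h(t)\ge1/N$ and $1-T\ge N^{-1/2}/2$. So $Q_t$ and $Q_t\bar D_t$ vary by at most $N^{d+3}\rho^\beta=N^{-14}$ on a ball of radius $\rho$. If its center lies in $\mathcal Y\times\mathcal T_t$, then $\bar D_t$ varies by at most $C/N$ on the ball, and the input density there is at least $cN^{-14}$.

Let $e(t)$ be the excess loss at time $t$. Projection is a contraction, so Cauchy–Schwarz gives
$$
\sup_{\mathcal Y\times\mathcal T_t}\|\hat D_t-\bar D_t\|\le C/N+C\big(\rho^{-(n+d)}N^{14}e(t)\big)^{1/2}.
$$
Integrating and using $\int e\le\delta_N$ proves the first claim.

When $\sigma\ge1/\log\log N$, the field $\bar g$ is $C(\log\log N)^3$-Lipschitz in $\theta$, and Grönwall's inequality gives the second claim. At these times, $\|\theta-t\vartheta_i\|/(1-t)\le R+C\log\log N$ on $\mathcal T_t$. Hence $Q_t\ge S_1N^{-25/2-o(1)}$. ∎

### D.2 Proof of Lemma 1

Let $\varepsilon$ be a negative power of $N$, to be chosen. Let $E$ consist of the points of $[0,T]\times[-\log N,\log N]^{n+d}$ at which $Q_t\ge\varepsilon$ and, for Schedule II, $t$ is at least $\varepsilon$ from the switching time. The input density is at most $CN^nQ_t$. So the input mass of $E^c$ is at most $N^C\varepsilon+e^{-c\log^2N}$.

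In each phase, $Q$ and $Q\bar D$ are bounded by $N^C$ and are $\beta$-Hölder in $(t,y,\theta)$ with constant $N^C$. Thus on $E$ the field $\bar g$ is bounded by $N$ and is $\beta$-Hölder with constant $N^C/\varepsilon$. Extend each coordinate with the same Hölder constant, and mollify. The result is within $\varepsilon$ of $\bar g$ on $E$, and its Lipschitz constant is polynomial in $N/\varepsilon$.

By Theorem 1 of Yarotsky (2017), a fixed ReLU architecture of depth $O(\log(1/u))$ and size polynomial in $1/u$ approximates every function in the unit ball of $W^{1,\infty}$ of a unit cube within $u$. Rescale, and clip the outputs to $[-N,N]$. This gives a network of the stated size that is within $C\varepsilon$ of $\bar g$ on $E$.

By Jensen's inequality, $\bar g$ has a bounded fourth moment under the input law. The excess loss of the network is therefore at most
$$
C\varepsilon^2+CN^2\big(N^C\varepsilon+e^{-c\log^2N}\big)^{1/2}.
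$$
This is below $\delta_N/2$ for a suitable $\varepsilon$. ∎

### D.3 Proof of Theorem 1

The map $y\mapsto\hat\pi_y$ is $W_2$-continuous, because $\hat D$ is Lipschitz in $(y,\theta)$. A uniform limit of such maps is continuous. This proves necessity.

For sufficiency, cover $\mathcal Y$ by finitely many small balls centered in $\mathcal Y$. Each has positive mass, so the strong law gives $h\to0$ almost surely. In particular, eventually $\inf_{\mathcal Y}S_1\ge(1-2^{-\beta})\sqrt N$, and then $\sum_iw_i^2\le CN^{-1/2}$.

Fix $f\in C(\Theta)$ and condition on the $Y_i$. Hoeffding's inequality, a grid argument and the Borel–Cantelli lemma give
$$
\sup_y\Big|\sum_iw_i\Big(f(\vartheta_i)-\int f\,d\pi_{Y_i}\Big)\Big|\to0\quad\text{a.s.}
$$
Since $y\mapsto\int f\,d\pi_y$ is uniformly continuous, $\sup_y|\int f\,d(\hat\mu_y-\pi_y)|\to0$. Apply this to a countable dense set of $f$. The 1-Lipschitz functions vanishing at a fixed point form a compact subset of $C(\Theta)$, so $\sup_yW_1(\hat\mu_y,\pi_y)\to0$. The same follows for $W_2$, as $W_2^2\le\operatorname{diam}(\Theta)W_1$.

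The terminal law of the flow of $\bar D$ is within $C(1-T)$ of $\hat\mu_y$. By Lemma 2 it is within $N^{-1+o(1)}$ of $\hat\pi_y$, uniformly in $y$. ∎

### D.4 Auxiliary Results for Theorem 2

We use two published inequalities.

*Wasserstein comparison* (Peyre, 2018). If $p,q$ are laws with $q\ge ap$ for some $a\in[0,1]$, then
$$
W_2(p,q)\le\frac2{1+\sqrt a}\,\|q-p\|_{-1,p}. \tag{7}
$$
Indeed, the curve $(1-u)p+uq$ has Wasserstein speed at most $(1-u+ua)^{-1/2}\|q-p\|_{-1,p}$.

*Concentration* (Klein and Rio, 2005, Theorem 1.1). Let $Z=\sup_f\sum_if_i(X_i)$, where the $X_i$ are independent and the class is countable. Suppose the summands are centered and bounded by $U$, and each sum has variance at most $v$. Then, with probability at least $1-e^{-u}$,
$$
Z\le\mathbb EZ+\sqrt{2u(v+2U\,\mathbb EZ)}+3Uu. \tag{8}
$$

We also use two elementary bounds. By Cauchy–Schwarz, if $\int f\,dp=0$, then
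$$
\|fp\|_{-1,p}\le\sqrt{\kappa(p)}\,\|f\|_{L^2(p)}. \tag{9}
$$
For laws $\nu,\nu'$ on $\Theta$ with $W=W_2(\nu,\nu')$, Taylor expansion along an optimal coupling gives
$$
\Big|\int\Psi\,d(\nu'-\nu)\Big|\le\|\nabla\Psi\|_{L^2(\nu)}W+\tfrac12\sup_\Theta\|\nabla^2\Psi\|\,W^2. \tag{10}
$$

Set $m=Nh_N^k$, $\eta=1/\log N$ and $J(y)=Nr_N^2V(y,h_N)/(2\kappa)$. Let $\mathcal Z$ be a maximal $\eta h_N$-separated subset of $\mathcal Y$.

**Lemma 3.** *(a) We have $J(y)\asymp mr_N^2\asymp\log N$ and $\sum_{z\in\mathcal Z}e^{-J(z)}=N^{o(1)}$.*

*(b) There is an event $\Omega$, depending only on the $Y_i$ and of probability at least $1-N^{-3}$, on which $\hat h=(1+o(1))h_N$ and*
$$
S_j(y,h)=(1+o(1))\,\mathbb ES_j(y,h)\asymp Nh^k
$$
*uniformly in $y\in\mathcal Y$, $h\in[\eta^2h_N,1]$ and $j=1,2$. On this event, both $S_2(y,h_N)$ and $S_2(y,\hat h)$ equal $(2+o(1))\kappa J(y)/r_N^2$.*

*Proof.* (a) Assumption 1 gives $V(y,h)\asymp h^k$ for $h\le1$. Then (4) gives $Nh_N^{2\beta+k}\asymp\log(1/h_N)$, so both are of order $\log N$. This also proves the order of $r_N$ stated in Theorem 2.

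The balls $\mathbb B(z,\eta h_N)$, $z\in\mathcal Z$, cover $\mathcal Y$ with bounded overlap. Each has mass of order $(\eta h_N)^k$. Since $K$ is $\beta$-Hölder, $J$ varies by at most $C\eta^\beta\log N=o(\log N)$ on each. The claim about the sum now follows from (4).

(b) The estimate for $S_j$ follows from Bernstein's inequality and a grid argument, because $Nh^k\ge N^c$. In particular, each of the balls above contains of order $\eta^km$ of the $Y_i$.

Fix $\lambda>0$. At $h=\lambda h_N$, the left side of (5) is therefore $N^{o(1)}\sum_ze^{-J_\lambda(z)}$, where
$$
J_\lambda(z)=\lambda^{2\beta}Nr_N^2V(z,\lambda h_N)/(2\kappa).
$$
Since $V$ increases with $h$, we have $J_\lambda\ge\lambda^{2\beta}J$ for $\lambda>1$ and $J_\lambda\le\lambda^{2\beta}J$ for $\lambda<1$. By (a), the left side of (5) tends to $0$ in the first case and to $\infty$ in the second. Hence $\hat h/h_N\to1$. Finally, $V(y,\hat h)=(1+o(1))V(y,h_N)$ by uniform continuity of $K$. ∎

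For $y\in\mathcal Y$, $\sigma\le1$ and $x\in\mathbb R^d$, write
$$
x^*=\Pi_\Theta x,\qquad b=1+\frac{\|x-x^*\|}\sigma,\qquad\ell(\theta)=\frac{\varphi_\sigma(x-\theta)}{(\pi_y*\varphi_\sigma)(x)}.
$$
Then $D(x)=\int\theta\,\ell(\theta)\,\pi_y(d\theta)$. By (6), $b\le1+\|\theta_0\|$ along every flow.

**Lemma 4.** *(a) We have $(\pi_y*\varphi_\sigma)(x)\ge cb^{-d}e^{-(b-1)^2/2}$ and $\|D(x)-x^*\|\le Cb^d\sigma$. For $\theta\in\Theta$,*
$$
\ell(\theta)\Big(1+\frac{\|\theta-D(x)\|}\sigma\Big)\le Cb^{2d}\sigma^{-d}e^{-\|\theta-x^*\|^2/(4\sigma^2)}.
$$
*(b) $\nabla_xD\preceq(1+C\sigma^\alpha)I_d$.*

*Proof.* (a) By convexity, $\Theta\cap\mathbb B(x^*,\sigma/b)$ has volume at least $c(\sigma/b)^d$. On this set, $\|x-\theta\|^2\le\|x-x^*\|^2+3\sigma^2$. This proves the density bound.

Every $\theta\in\Theta$ satisfies $\|x-\theta\|^2\ge\|x-x^*\|^2+\|\theta-x^*\|^2$. Hence $\ell(\theta)\le Cb^d\sigma^{-d}e^{-\|\theta-x^*\|^2/(2\sigma^2)}$. Integrating against $\|\theta-x^*\|$ bounds $\|D(x)-x^*\|$, and the last inequality follows.

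(b) Let $\nu$ be $N(x,\sigma^2I_d)$ conditioned on $\Theta$, with mean $\bar\theta\in\Theta$. The Brascamp–Lieb (1976) inequality gives $\kappa(\nu)\le\sigma^2$. Applying this to linear functions and to $\|\theta-\bar\theta\|^2$ gives $\operatorname{Cov}\nu\preceq\sigma^2I_d$ and $\mathbb E_\nu\|\theta-\bar\theta\|^4\le C\sigma^4$.

The law $\ell\pi_y$ is proportional to $f\nu$, where $f=\pi_y/\pi_y(\bar\theta)$. We have $f\ge c$ and $|f-1|\le C\|\theta-\bar\theta\|^\alpha$. So its variance in a unit direction $e$ is at most
$$
\frac{\mathbb E_\nu[f\,\langle e,\theta-\bar\theta\rangle^2]}{\mathbb E_\nu f}\le\frac{\sigma^2+C\sigma^{2+\alpha}}{\max(c,1-C\sigma^\alpha)}\le\sigma^2(1+C'\sigma^\alpha).
$$
Finally, $\nabla_xD=\sigma^{-2}\operatorname{Cov}(\ell\pi_y)$. ∎

Let $x$ follow the flow of $D$, and let $x'$ follow the flow of another denoiser $D'$. By (6), Lemma 4(b) and Grönwall's inequality, for $\sigma_N\le u\le1$,
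$$
\|x'_{\sigma_N}-x_{\sigma_N}\|\le e^{Cu^\alpha}\Big(\|x'_u-x_u\|+\int_{\sigma_N}^u\|(D'-D)(x'_\sigma)\|\frac{d\sigma}\sigma\Big). \tag{11}
$$

In the next two lemmas, probabilities are conditional on $Y_1,\dots,Y_N$, and $\Omega$ is assumed to hold.

**Lemma 5.** *Let $\Delta_\sigma=r_N\sigma^{-d/2}$ for $\sigma\ge s$, and $\Delta_\sigma=r_N\sigma^{-\gamma}$ for $\sigma<s$. With probability at least $1-N^{-3}$, for all $y\in\mathcal Y$, $\sigma\in[\sigma_N,1]$ and $x$ with $b\le1+R$,*
$$
\sum_iw_i\ell(\vartheta_i)=1+o(1),\qquad\|\bar D(x)-D(x)\|\le Cb^{2d}\sigma\Delta_\sigma.
$$
*On this event the hypothesis of Lemma 2 holds.*

*Proof.* Let $F$ be $\ell$, or a coordinate of $\ell(\theta)(\theta-D(x))/\sigma$. Then $\int F\,d\pi_y$ equals $1$ or $0$, respectively. Lemma 4(a) gives $\sup|F|\le Cb^{2d}\sigma^{-d}$ and $\int_\Theta|F|\le Cb^{2d}$.

Let $h$ be the bandwidth at level $\sigma$. We have $w_i\le C/(Nh^k)$, and $\|\pi_{Y_i}-\pi_y\|_\infty\le Ch^\beta$ whenever $w_i>0$. Put $v=\log N/(Nh^k\sigma^d)$. Bernstein's inequality gives
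$$
\Big|\sum_iw_iF(\vartheta_i)-\int F\,d\pi_y\Big|\le Cb^{2d}\big(h^\beta+\sqrt v+v\big),
$$
except with probability at most any prescribed negative power of $N$.

A grid argument in each phase makes this uniform. To justify it, note that $\ell$ and the derivatives of $\log\ell$ in $(x,\sigma)$ are polynomially bounded on the stated range. Also, $\log\ell$ is $\beta$-Hölder in $y$ with constant $B$, and $S_1\ge1$.

By Lemma 3 and the identity $k\gamma/\beta-d=-2\gamma$, we have $h^\beta+\sqrt v\le C\Delta_\sigma$ in both phases. Since $\gamma<1$, $\Delta_\sigma\le N^{-c}$. In particular, the truncation of $h$ is inactive and $b^{2d}\Delta_\sigma\to0$ uniformly. The two estimates follow, because
$$
\bar D-D=\frac{\sum_iw_i\ell(\vartheta_i)(\vartheta_i-D)}{\sum_iw_i\ell(\vartheta_i)}.
$$

For $\sigma\le1$, Lemma 4(a) now gives
$$
Q_t=t^{-d}S_1\,(\pi_y*\varphi_\sigma)(x)\sum_iw_i\ell(\vartheta_i)\ge N^{-13}.
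$$
Larger $\sigma$ are covered by the last sentence of Lemma 2. ∎

The next lemma produces the constant.

**Lemma 6.** *Form $\hat\mu_y$ with bandwidth $\hat h$, and fix $\lambda>1$. With probability at least $1-N^{-c(\lambda^2-1)+o(1)}-N^{-3}$, where $c$ does not depend on $\lambda$, the event of Lemma 5 implies*
$$
\sup_{y\in\mathcal Y}W_2(\hat\mu_y*\varphi_s,\ \pi_y*\varphi_s)\le\big(\lambda\sqrt{1+s^2/\kappa}+o(1)\big)r_N.
$$

*Proof.* Write
$$
p=p_y=\pi_y*\varphi_s,\qquad q=\hat\mu_y*\varphi_s,\qquad\bar p=\sum_iw_ip_{Y_i},\qquad\xi=(q-\bar p)/p.
$$
Tensorization of variance gives $\kappa(p)\le\kappa+s^2$.

*Step 1: linearization.* Let $H=\Theta+\mathbb B(0,sR)$. Then $p(H^c)\le N^{-12}$, and $b$ has bounded moments of every order under $p$. By Lemma 4(a), $|\xi|\le Cs^{-d}b^{2d}$. Hence $\|\xi1_{H^c}\|_{L^2(p)}\le N^{-2}$.

Put $\xi_1=\xi1_{H^c}-\int_{H^c}\xi\,dp$ and $q'=q-\xi_1p$. On $H$ we have $q/p=1+o(1)$ by Lemma 5. Everywhere we have $\bar p/p=1+o(1)$ by Assumption 2. Thus $q'$ is a probability density with $q'/p=1+o(1)$ uniformly on $\mathbb R^d$.

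Apply (7) to $(p,q')$ with $a=1-o(1)$, and to $(q',q)$ with $a=0$. Together with (9), this gives
$$
W_2(q,p)\le(1+o(1))\Big(\|\bar p-p\|_{-1,p}+\sqrt{\kappa+s^2}\,\|\xi\|_{L^2(p)}\Big)+CN^{-2}. \tag{12}
$$

*Step 2: bias.* Suppose $\|\nabla\psi\|_{L^2(p)}\le1$, and set $\Psi=\psi*\varphi_s$. Jensen's inequality gives $\|\nabla\Psi\|_{L^2(\pi_y)}\le1$. For $\theta\in\Theta$, Cauchy–Schwarz and Lemma 4(a) give
$$
\|\nabla^2\Psi(\theta)\|^2\le\int\frac{\|\nabla\varphi_s(x-\theta)\|^2}{p(x)}dx\le Cs^{-d-2}.
$$
By (10), $\|p_{Y_i}-p\|_{-1,p}\le(1+o(1))L\|Y_i-y\|^\beta$ whenever $w_i>0$. For these $i$, $\|Y_i-y\|^\beta=\hat h^\beta(1-K_i)$. Therefore
$$
\|\bar p-p\|_{-1,p}\le(1+o(1))\,r_N\Big(1-\frac{S_2(y)}{S_1(y)}\Big). \tag{13}
$$

*Step 3: noise.* Let $Z_i=\delta_{\vartheta_i}-\pi_{Y_i}$. For a signed measure $\nu$ on $\Theta$, define the Hilbert norm $\|\nu\|_y^2=\int(\nu*\varphi_s)^2/p_y$. Then
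$$
\|\xi\|_{L^2(p)}=\Big\|\sum_iK_i(y)Z_i\Big\|_y\Big/S_1(y).
$$
Lemma 4(a) gives $\|Z_i\|_y\le U:=Cs^{-d/2}$, and $U=o(\sqrt{\log N})$.

Fix $z\in\mathcal Z$ and coefficients $a_i\in[-1,1]$ that vanish unless $\|Y_i-z\|\le2\hat h$. Then $\|a\|^2\le Cm$. The norm $\|\sum_ia_iZ_i\|_z$ has mean at most $U\|a\|$. It is the supremum of $\sum_ia_i\int(f*\varphi_s)\,dZ_i$ over a countable dense subset of the unit ball of $L^2(p_z)$. For such $f$ and $a_i\ne0$,
$$
\operatorname{Var}\big((f*\varphi_s)(\vartheta_i)\big)\le\int f^2dp_{Y_i}\le1+o(1).
$$
Recall that $\sqrt{m\log N}\asymp mr_N$ and $m\ge N^c$. For $u=O(\log N)$, (8) therefore gives, with probability at least $1-e^{-u}$,
$$
\Big\|\sum_ia_iZ_i\Big\|_z\le\|a\|\sqrt{2u}+o(mr_N). \tag{14}
$$

First take $a_i=K_i(z)$ and $u=\lambda^2J(z)$. By Lemma 3(b), the right side of (14) is $\lambda r_NS_2(z)/\sqrt\kappa+o(mr_N)$. By Lemma 3(a), the failure probabilities sum over $\mathcal Z$ to at most $N^{-c(\lambda^2-1)+o(1)}$.

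Next take $a_i=K_i(y)-K_i(z)$, where $\|y-z\|\le\eta h_N$. Now $\|a\|^2\le C\eta^{2\beta}m$. Taking $u$ to be a large multiple of $\log N$, a grid argument shows that all these increments are $o(mr_N)$, with probability at least $1-N^{-3}$.

For such $y$ and $z$, the norms $\|\cdot\|_y$ and $\|\cdot\|_z$ agree up to a factor $1+o(1)$, and $S_2(y)=S_2(z)+o(m)$. Since $S_1(y)\asymp m$, we obtain, uniformly in $y$,
$$
\|\xi\|_{L^2(p)}\le\frac{\lambda r_N}{\sqrt\kappa}\,\frac{S_2(y)}{S_1(y)}+o(r_N). \tag{15}
$$
Insert (13) and (15) into (12), and use $0\le S_2/S_1\le1$. ∎

### D.5 Proof of Theorem 2(i)

Work on $\Omega$ and the events of Lemmas 5 and 6. Let $\hat x$ be the flow of $\hat D$. Let $x^\circ$ start from the same $\theta_0$, following $\bar D$ while $\sigma\ge s$ and $D$ afterward. Then $x^\circ_s\sim\hat\mu_y*\varphi_s$.

The flow of $D$ from level $s$ to level $\sigma_N$ sends $\pi_y*\varphi_s$ to $\pi_y*\varphi_{\sigma_N}$. By (11) it is $e^{Cs^\alpha}$-Lipschitz. Lemma 6 thus gives
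$$
W_2\big(\operatorname{Law}(x^\circ_{\sigma_N}),\ \pi_y*\varphi_{\sigma_N}\big)\le e^{Cs^\alpha}\big(\lambda\sqrt{1+s^2/\kappa}+o(1)\big)r_N.
$$

For $\|\theta_0\|\le R$, inequality (11) and Lemmas 2 and 5 give
$$
\|\hat x_{\sigma_N}-x^\circ_{\sigma_N}\|\le N^{-1+o(1)}+\frac C{N\sigma_N}+C(1+\|\theta_0\|)^{2d}\,r_N\int_0^s\sigma^{-\gamma}d\sigma.
$$
We have $\sigma_N=o(r_N)$ and $N\sigma_N^2\to\infty$. So the $L^2$ distance between these two endpoints is at most $(Cs^{1-\gamma}+o(1))r_N$.

Replacing $\hat x_{\sigma_N}$ by $\hat G=T\hat x_{\sigma_N}$, and $\pi_y*\varphi_{\sigma_N}$ by $\pi_y$, costs $O(\sigma_N)=o(r_N)$. Consequently
$$
\mathcal E(\hat\pi,\pi)\le\lambda\big(1+Cs^{\min(\alpha,1-\gamma)}+o(1)\big)r_N \tag{16}
$$
outside an event of probability at most $N^{-c(\lambda^2-1)+o(1)}+3N^{-3}$.

A large fixed $\lambda$ gives $\mathbb P(\mathcal E>Cr_N)\le N^{-2}$, and the Borel–Cantelli lemma gives the almost sure claim. By (6), $\mathcal E\le C$ always. For any fixed $\lambda>1$, the event on which (16) fails therefore contributes at most $o(1)\,Cr_N+CN^{-2}=o(r_N)$ to the expectation. Letting $\lambda\downarrow1$ completes the proof. ∎

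### D.6 Proof of Theorem 2(ii)

Fix $\epsilon\in(0,1/2)$, and choose $\mu\in\mathcal F$ with $\kappa(\mu)>(1-\epsilon)^2\kappa$.

*Step 1: the least favorable direction.* The embedding $H^1(\Theta)\subset L^2(\Theta)$ is compact. So the Poincaré inequality for $\mu$ has an extremal $f_0$ with mean zero and variance one. It satisfies
$$
\int\nabla f_0\cdot\nabla\psi\,d\mu=\kappa(\mu)^{-1}\int f_0\psi\,d\mu\qquad\text{for all }\psi\in H^1(\Theta).
$$
Testing the Poincaré inequality on a linear function gives $\kappa(\mu)\ge c$.

Moser iteration shows that $\|f_0\|_\infty\le C_0=C_0(\Theta,A,\alpha)$. To see this, take $\psi=f_0\min(|f_0|,M)^{j-2}$ for $j\ge2$, and let $M\to\infty$. This gives $\int\|\nabla|f_0|^{j/2}\|^2\le Cj\int|f_0|^j$. The Sobolev inequality then gives $\|f_0\|_{\chi j}\le(Cj)^{1/j}\|f_0\|_j$ for a fixed $\chi>1$. Iterate from $j=2$.

Extend $f_0$ to $H^1(\mathbb R^d)$, truncate at $\pm C_0$, mollify, center and normalize. We obtain a smooth $f$ with
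$$
\int f\,d\mu=0,\quad\int f^2d\mu=1,\quad\|f\|_\infty\le2C_0,\quad\|\nabla f\|_{L^2(\mu)}\le\frac1{(1-\epsilon)\sqrt\kappa}.
$$

Put $\mu_u=(1+uf)\mu$. Since $\mathcal F$ is open, $\mu_u\in\mathcal F$ for small $u$. As $u,u'\to0$, a direct calculation and inequalities (7) and (9) give
$$
\|\log\mu_u-\log\mu_{u'}\|_\infty\le3C_0|u-u'|,\qquad W_2(\mu_u,\mu_{u'})\le(1+o(1))\sqrt\kappa\,|u-u'|. \tag{17}
$$
Since $\int f\,d(\mu_u-\mu_{-u})=2u$, inequality (10) gives
$$
W_2(\mu_u,\mu_{-u})\ge2(1-\epsilon-o(1))\sqrt\kappa\,|u|. \tag{18}
$$

*Step 2: the hypotheses.* Each point of $\mathcal Z$ has at most $C\eta^{-n}$ others within distance $(2+2^{1/\beta})h_N$. A greedy coloring thus splits $\mathcal Z$ into $N^{o(1)}$ sets separated by this distance. By Lemma 3(a), one of them, say $\{z_j\}$, satisfies $\sum_je^{-J(z_j)}\ge N^{-o(1)}$.

For signs $\omega_j\in\{-1,1\}$, define
$$
u_\omega(y)=(1-\epsilon)\frac{r_N}{\sqrt\kappa}\sum_j\omega_jK\Big(\frac{y-z_j}{h_N}\Big),\qquad\pi^\omega_y=\mu_{u_\omega(y)}.
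$$
Each bump is $\beta$-Hölder with constant $h_N^{-\beta}$, and distinct supports are at least $2^{1/\beta}h_N$ apart. Hence $u_\omega$ has Hölder constant at most $(1-\epsilon)L/\sqrt\kappa$. By (17), $\pi^\omega\in\mathcal P$ for large $N$ as soon as $B\ge3C_0L/\sqrt\kappa$. Since $\kappa\ge c$, this determines $B_0$.

By (18), an estimator with error below $(1-\epsilon)^3r_N$ identifies every sign $\omega_j$, by choosing the nearer of the two possible laws at $z_j$.

*Step 3: some sign is missed.* Give $\omega$ the uniform prior, and condition on the $Y_i$, on the event $\Omega$. The likelihood factors over the bumps. Let $P_j^\pm$ be the laws of the parameters whose $Y_i$ lie in bump $j$. The probability of identifying all signs is at most $\prod_j(1-e_j)$, where $e_j=\frac12\int\min(dP_j^+,dP_j^-)$.

For $i$ in bump $j$, put $u_i=|u_\omega(Y_i)|$. By Lemma 3(b),
$$
U_j:=\sum_iu_i^2=(2+o(1))(1-\epsilon)^2J(z_j).
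$$
Let $\Lambda_\pm=\sum_i\log(1\pm u_if(\vartheta_i))$, and let $\mathbb E_0$ denote expectation when the $\vartheta_i$ are independent with law $\mu$. Since $\max_iu_i\to0$,
$$
\min(\Lambda_+,\Lambda_-)\ge-\Big|\sum_iu_if(\vartheta_i)\Big|-\big(\tfrac12+o(1)\big)\sum_iu_i^2f(\vartheta_i)^2.
$$
By Jensen's inequality and $J\asymp\log N$,
$$
e_j=\tfrac12\mathbb E_0e^{\min(\Lambda_+,\Lambda_-)}\ge\tfrac12e^{-\sqrt{U_j}-(1/2+o(1))U_j}\ge e^{-(1-\epsilon)J(z_j)}.
$$
Thus $\sum_je_j\ge N^{c\epsilon-o(1)}\to\infty$. The probability of identifying all signs tends to zero, uniformly over estimators. The minimax risk is therefore at least $(1-o(1))(1-\epsilon)^3r_N$, and $\epsilon$ is arbitrary. ∎

### D.7 Proof of Corollary 3, Proposition 4 and Corollary 5

**Corollary 3.** Here $k=n$. Write $h=h_N$ and
$$
\zeta=\frac{NL^2h^{2\beta+n}\|K\|_2^2}{2\kappa\log(1/h)}.
$$
By Lemma 3, $\zeta\asymp1$. At points farther than $h$ from $\partial\mathcal Y$, we have $V(y,h)=(p_Y(y)+o(1))h^n\|K\|_2^2$. These points contribute $h^{-n+\zeta\min_{\mathcal Y}p_Y+o(1)}$ to the left side of (4).

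The remaining points have volume $O(h)$. The boundary is asymptotically flat at scale $h$, so at these points
$$
\frac{V(y,h)}{h^n\|K\|_2^2}\ge\tfrac12\min_{\partial\mathcal Y}p_Y-o(1).
$$
Now consider the points within $\epsilon h$ of the boundary and within $\epsilon$ of a boundary minimizer of $p_Y$. They have volume at least $c_\epsilon h$. On them the bound is attained up to an error that vanishes with $\epsilon$. The boundary layer therefore contributes $h^{1-n+\zeta\min_{\partial\mathcal Y}p_Y/2+o(1)}$.

The two contributions sum to one, which forces $\zeta\to\Gamma$. It remains to substitute
$$
\log(1/h)\sim\frac{\log N}{2\beta+n},\qquad\|K\|_2^2=\frac{2\beta^2v_n}{(n+\beta)(n+2\beta)}.\qquad∎
$$

**Proposition 4.** Put $\varepsilon=N^{-1/(2\alpha+d+k\alpha/\beta)}$ and $h=\varepsilon^{\alpha/\beta}$. Fix $z\in\mathcal Y$, $\mu\in\mathcal F$, and a nonzero $\psi\in C_c^\infty(\mathbb R^d)$ with integral zero. Choose of order $\varepsilon^{-d}$ translates $\psi_l$ of $\psi(\cdot/\varepsilon)$ with disjoint supports in $\Theta$. For signs $\omega_l$, set
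$$
\pi_y^\omega=\mu+c_0\varepsilon^\alpha K\big((y-z)/h\big)\sum_l\omega_l\psi_l.
$$
The perturbation has $C^\alpha$ norm at most $Cc_0$, and $\|\pi_y^\omega-\pi_{y'}^\omega\|_\infty\le Cc_0\|y-y'\|^\beta$. By openness of $\mathcal F$, (7) and (9), $\pi^\omega\in\mathcal P$ for small $c_0$.

When one sign changes, the Kullback–Leibler divergence between the laws of the sample is at most $Cc_0^2Nh^k\varepsilon^{2\alpha+d}=Cc_0^2$. Testing against the $C$-Lipschitz function $\varepsilon\sum_l(\omega_l-\omega'_l)\psi_l$ gives
$$
W_2(\pi_z^\omega,\pi_z^{\omega'})\ge c\,\varepsilon^{\alpha+1+d}\,\#\{l:\omega_l\ne\omega'_l\}.
$$
Assouad's lemma bounds the risk below by $c\varepsilon^{\alpha+1}$. Its exponent is smaller than $\beta/(2\beta+k)$ exactly when $d>2+k/\beta$. ∎

**Corollary 5.** By (6) and Lemma 4(a), the flow of $D$ satisfies $\|dx_\sigma/d\sigma\|\le C(1+\|\theta_0\|)^d$ for $\sigma\le1$. It therefore has a limit $G(y,\theta_0)$ as $\sigma\to0$, and this limit has law $\pi_y$. From now on $\theta_0\in\mathbb B_\tau$, and constants may depend on $\tau$. The limit is then within $C\sigma_N$ of $x_{\sigma_N}$.

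For $t\le1/2$, all trajectories stay in a fixed ball. There the ratio $\varphi_{1-t}(\theta-t\vartheta)/\int\varphi_{1-t}(\theta-t\vartheta')\pi_y(d\vartheta')$ is bounded by a constant. The Bernstein and grid argument of Lemma 5, now with bounded $F$, gives $\|\bar D-D\|\le Cr_N$ uniformly, with probability $1-O(N^{-3})$. The population velocity is $C$-Lipschitz on this interval. By Lemma 2 and Grönwall's inequality, the flows of $\hat D$ and $D$ differ by at most $Cr_N$ at $\sigma=1$.

Now apply (11) with $u=1$, together with Lemmas 2 and 5. With probability $1-O(N^{-3})$,
$$
\sup_{y\in\mathcal Y}\sup_{\theta_0\in\mathbb B_\tau}\|\hat G(y,\theta_0)-G(y,\theta_0)\|\le Cr_N+C\int_{\sigma_N}^1\Delta_\sigma\,d\sigma\le Cs^{-d/2}r_N.
$$
The left side bounds the Hausdorff distance between the two images of $\mathbb B_\tau$. The Borel–Cantelli lemma finishes the proof. ∎
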